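# A Short Proof for Newton's Method with a Surjective Hölder Continuous Derivative

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short convergence proof for Newton's method with steps of least norm, when the derivative is onto and Hölder continuous and the first step is small enough. The proof rests on a single recurrence with a constant coefficient. It yields a theorem of Argyros on its whole range of parameters, in corrected form. As printed, that theorem has a wrong exponent, a constant that is too small for some parameters, and an a posteriori bound that can fail for a noninvertible derivative. Examples establish each of these points.

## INTRODUCTION

Let $X$ and $Y$ be Banach spaces, and let $F$ map the closed ball $S(x_0,r)\subset X$ into $Y$. We approximate a solution of

$$F(x)=0 \tag{1}$$

by Altman's form [2] of Newton's method:

$$x_{n+1}=x_n+s_n,\qquad s_n \text{ any solution of least norm of } F'(x_n)s=-F(x_n). \tag{2}$$

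For invertible $F'(x_n)$ this is the usual Newton step. Argyros [1] studied (2) under the following assumptions, which we keep throughout.

**Definition 1.** The *standing assumptions* are that $F$ is Fréchet differentiable on $S(x_0,r)$, that $F'(x)z=y$ has a solution of least norm for all $x\in S(x_0,r)$ and $y\in Y$, and that

$$\|F'(x)-F'(x')\|\le c\|x-x'\|^p\quad\text{on } S(x_0,r),\qquad c>0,\quad 0<p\le1. \tag{3}$$

Let $B(x)$ be the least constant such that these solutions satisfy $\|z\|\le B(x)\|y\|$. It is finite by the open mapping theorem, and it equals $\|F'(x)^{-1}\|$ when the inverse exists. Fix $B_0,k_0>0$ with $B(x_0)\le B_0$ and $\|s_0\|\le k_0$, and put

$$a=cB_0,\qquad h=ak_0^p .$$

The main theorem of [1] uses further parameters $d,w,\gamma$. With $v=(p+1)^{p/(p+1)}$, its hypotheses include

$$h\le d<1,\qquad \frac1{v(1-d)}\le w\le1,\qquad \gamma\ge\gamma_0:=\frac1{(p+1)(1-d)},\qquad \theta:=\gamma w<1. \tag{4}$$

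These cannot hold for $p=0$, so excluding that value loses nothing. Put $D=d^{1/p}$. The theorem asserts that if $r\ge k_0/(1-\theta d)$, then the iterates stay in $S(x_0,r)$ and converge to a solution $x^*$, with

$$\|x^*-x_n\|\le\frac{k_0\,\theta^nD^{(p+1)^n}}{1-\theta d},\qquad n\ge0. \tag{5}$$

If moreover $a(3r)^p<1$, it asserts that

$$\|x^*-x_n\|\le\frac{a\|x_n-x_{n-1}\|^{p+1}}{(p+1)\,[1-a(2r+\|x_n-x_0\|)^p]},\qquad n\ge1. \tag{6}$$

(Several displays are damaged in our copy of [1]. We have read them from their use in its proof and its numerical example.)

**This statement is false as printed**, so we prove it with three corrections.

1. The exponent in (5) becomes $(p+1)^n-1$.
2. When $\theta<\gamma_0$, a factor $\gamma_0/\theta\le\sqrt2$ enters (5) and the required value of $r-k_0$. When $\theta\ge\gamma_0$, no factor is needed.
3. We prove (6) when $F'(x_0)$ is invertible, as its proof in [1] presupposes, and also whenever $p\ge\frac12$. Without such a restriction it can fail, and we give a substitute that holds in all cases.

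Examples 1 and 2 show the need for these changes. The corrected statement follows from a stronger theorem, which has no free parameters and allows $h\le(3-\sqrt5)/2$ for every $p\in(0,1]$.

For invertible derivatives, the Hölder case has been treated by Vertgeim [4], Keller [5], Rokne [6], De Pascale and Zabreiko [7], and Hernández [8], among others. We do not claim the widest known range of $h$. The usual proofs either carry coupled scalar sequences for the inverse and the step, as in [1] and [9], or compare (2) with a scalar majorizing iteration, as in the simplified proof [10] for $p=1$. We need neither device.

The closest argument to ours is that of Mysovskikh (see [3]), who assumes a single bound for the inverse on a whole ball. Polyak [11] and Polyak and Tremba [12] use this idea for surjective Lipschitz derivatives, and [12] also derives the uniform bound from data at $x_0$. We borrow this scheme. Our addition is to start it one step late, which keeps the sharp bound for $\|s_1\|$, and to note that one use of Bernoulli's inequality then gives the uniform bound explicitly.

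The only analytic tool is the following lemma. Both halves are classical, the first being the perturbation estimate of Banach and Graves [13].

**Lemma.** *If $x_{n-1},x_n\in S(x_0,r)$, then*

$$\bigl(1-a\|x_n-x_0\|^p\bigr)\|s_n\|\le B_0\|F(x_n)\|\le\frac a{p+1}\|s_{n-1}\|^{p+1}. \tag{7}$$

*Proof.* Given $y\in Y$, take solutions of least norm of $F'(x_0)z=y$ and of $F'(x_n)z'=(F'(x_0)-F'(x_n))z$. Then $F'(x_n)(z+z')=y$, so

$$B(x_n)\le B_0+a\|x_n-x_0\|^pB(x_n).$$

Since $B(x_n)$ is finite and $\|s_n\|\le B(x_n)\|F(x_n)\|$, the first inequality follows. The second follows from (3) and

$$F(x_n)=\int_0^1\bigl[F'(x_{n-1}+ts_{n-1})-F'(x_{n-1})\bigr]s_{n-1}\,dt .\qquad\blacksquare$$

## MAIN RESULTS

**Definition 2.** Suppose that $h\le(3-\sqrt5)/2$, that is, $h<1$ and $h\le(1-h)^2$. Put

$$\delta=\frac h{(p+1)(1-h)},\qquad q=\frac{\delta^{p+1}}{1-h},\qquad \rho=k_0\Bigl(1+\frac\delta{1-q}\Bigr),\qquad m_n=\frac{(p+1)^n-1}p .$$

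Thus $m_0=0$, $m_n=1+(p+1)m_{n-1}$ and $m_n\ge n$.

**Claim.** *We have $q\le1/(p+1)$ and $1-a\rho^p\ge(1-h)^2$.*

Indeed, $(p+1)\delta\le1-h$, so $q\le\delta/(1-h)\le1/(p+1)$. Bernoulli's inequality now gives

$$a\rho^p\le h\Bigl(1+\frac{p\delta}{1-q}\Bigr)\le h\bigl(1+(p+1)\delta\bigr)\le h(2-h).$$

**Theorem.** *Under the standing assumptions, let $h\le(3-\sqrt5)/2$ and $r\ge\rho$. Then the iterates (2) stay in $S(x_0,\rho)$ and converge to a solution $x^*$ of (1). For $n\ge1$,*

$$\|x^*-x_n\|\le\frac{k_0\,\delta\,q^{m_{n-1}}}{1-q}, \tag{8}$$

$$\|x^*-x_n\|\le\frac{a\|x_n-x_{n-1}\|^{p+1}}{(p+1)(1-q)(1-a\|x_n-x_0\|^p)}. \tag{9}$$

*If $F'(x_0)$ is invertible, then also*

$$\|x^*-x_n\|\le\frac{a\|x_n-x_{n-1}\|^{p+1}}{(p+1)(1-a\rho^p)}. \tag{10}$$

*Proof.* Put $u_n=\|s_n\|/(\delta k_0)$. Since $\|x_1-x_0\|\le k_0\le\rho$, inequality (7) gives $u_1\le1$. Whenever $x_n,x_{n+1}\in S(x_0,\rho)$, inequality (7) and the Claim give

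$$u_{n+1}\le\frac{h\delta^p}{(p+1)(1-h)^2}\,u_n^{p+1}=q\,u_n^{p+1}. \tag{11}$$

Suppose that $x_1,\dots,x_n\in S(x_0,\rho)$. By (11), $u_j\le q^{m_{j-1}}\le q^{j-1}$ for $1\le j\le n$, and hence

$$\|x_{n+1}-x_0\|\le k_0+\delta k_0(1+q+\dots+q^{n-1})\le\rho .$$

By induction, all iterates lie in $S(x_0,\rho)$ and $u_n\le q^{m_{n-1}}\le1$ for all $n\ge1$. Then (11) also gives $u_{n+1}\le qu_n$. So the iterates converge to some $x^*\in S(x_0,\rho)$, and

$$\|x^*-x_n\|\le\frac{\|s_n\|}{1-q}.$$

The bound on $u_n$ turns this into (8), and (7) turns it into (9). By (7), $F(x_n)\to0$, so $F(x^*)=0$.

Finally, the derivative of $F-F'(x_0)$ has norm at most $c\rho^p$ on $S(x_0,\rho)$. If $F'(x_0)$ is invertible, the mean value inequality therefore gives

$$\|x_n-x^*\|\le B_0\|F'(x_0)(x_n-x^*)\|\le B_0\|F(x_n)\|+a\rho^p\|x_n-x^*\|.$$

Together with (7), this gives (10). $\blacksquare$

The theorem of [1] now reduces to a comparison of constants.

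**Corollary (the theorem of [1], corrected).** *Under the standing assumptions and (4), put $\kappa=\max\{1,\gamma_0/\theta\}$ and suppose that*

$$r\ge k_0\Bigl(1+\frac{\kappa\theta d}{1-\theta d}\Bigr). \tag{12}$$

*Then the iterates (2) stay in $S(x_0,r)$ and converge to a solution $x^*$ of (1), with*

$$\|x^*-x_n\|\le\kappa\,\frac{k_0\,\theta^nD^{(p+1)^n-1}}{1-\theta d},\qquad n\ge0. \tag{13}$$

*If $F'(x_0)$ is invertible and $a(3r)^p<1$, then (6) holds.*

Here $\kappa\le1/w\le v\le\sqrt2$. For $\kappa=1$, condition (12) is exactly the condition $r\ge k_0/(1-\theta d)$ of [1].

*Proof.* By (4), $1-d\ge1/v\ge1/\sqrt2$, so $h\le d<0.3$. Also $\gamma_0\le v/(p+1)=v^{-1/p}$, so $\gamma_0^p/(1-d)\le w$. Hence

$$\delta\le\gamma_0h\le\kappa\theta d,\qquad q\le\frac{(\gamma_0h)^{p+1}}{1-d}\le\theta h^{p+1}\le\theta d. \tag{14}$$

Thus $\rho$ is at most the right side of (12), which is at most $\kappa k_0/(1-\theta d)$. The Theorem applies and gives (13) for $n=0$. For $n\ge1$, use (8) and

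$$\delta q^{m_{n-1}}\le\kappa\,\theta^{1+m_{n-1}}d^{\,m_n}\le\kappa\,\theta^nD^{(p+1)^n-1}. \tag{15}$$

Lastly, (10) implies (6) because $\rho\le r$. $\blacksquare$

The following remarks recover further parts of the printed statement under the hypotheses of the Corollary.

*Remark 1.* The uncorrected bound (5) holds for all large $n$. This follows from the middle term of (15), since $\theta<1$ and $m_{n-1}-n\to\infty$.

*Remark 2.* If $p\ge\frac12$ and $a(3r)^p<1$, then (6) holds without invertibility. In this case $h^p<\sqrt{0.3}<3^p-1$. Put $\tau=\|x_n-x_0\|\le r$. The function $(2r+t)^p-t^p$ is nonincreasing for $t\ge0$, so (14) gives

$$q\le(3^p-1)ar^p\le a\bigl[(2r+\tau)^p-\tau^p\bigr].$$

Hence $(1-q)(1-a\tau^p)\ge1-a(2r+\tau)^p$, and (9) implies (6).

## APPLICATIONS

Besides (4), the parameters in [1] are required to satisfy

$$w\le(p+1)(1-d),\qquad vd+d^{p/(p+1)}\le v,\qquad d^p+vd\le v.$$

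We have not used these conditions, but the numerical choices below satisfy them.

**Example 1 (the exponent and the factor $\kappa$).** Write $t_+=\max\{t,0\}$. Take any parameters as in (4), $X=Y=\mathbb R$, $x_0=0$, $r\le2$, and

$$F(t)=1-t+\frac d{p+1}\,t_+^{p+1}.$$

The standing assumptions hold with $B_0=k_0=1$ and $c=h=d$, and $x_1=1$. By convexity, $F(t)\ge d/(p+1)-(1-d)(t-1)$. Every zero therefore satisfies

$$x^*\ge1+\gamma_0d. \tag{16}$$

Since $D/(1-\theta d)\le d/(1-d)<\frac12$, the right side of (5) is less than $\frac12$ for $n=0$, and less than $d/2<\gamma_0d$ for $n=1$. So (5) fails at both indices, for every admissible choice of parameters.

By (16), the factor $\kappa$ cannot be replaced, in (12) or in (13), by any number below $(1-\theta d)\gamma_0/\theta$. When $\kappa>1$, it is therefore best possible up to the factor $1-\theta d$.

For instance, let $p=1$, $d=\frac1{10}$, $\gamma=\frac59$ and $w=\frac45$. Then [1] allows $r=\frac{45}{43}<1.047$, whereas the nearest zero is $10-\sqrt{80}>1.055$. The ball contains no solution at all.

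The factor is lost in [1] where the bound $h_j\le w\,d^{(p+1)^j}$ for its auxiliary sequence is used at $j=0$, although only $h_0\le d$ is known.

**Example 2 (failure of (6) without invertibility).** Let $X=\mathbb R^2$ with the norm $|\xi|+|\eta|$, and let $Y=\mathbb R$. Take $x_0=0$, $p=\frac1{10}$, $d=\frac1{200}$, $w=1$, $\gamma=\gamma_0$, $r=1.01$, and

$$F(\xi,\eta)=1-\xi-(1-d)\eta+\frac d{p+1}\bigl(\xi_+^{p+1}+\eta_+^{p+1}\bigr).$$

The standing assumptions hold with $B_0=k_0=1$ and $c=h=d$. So do (4), (12) and $a(3r)^p<1$, and $\kappa=1$.

We have $x_1=(1,0)$. Both partial derivatives equal $-(1-d)$ there, so (2) permits $x_2=(1,\delta)$, and then $x_3=(1+\delta^{p+2},\delta)$. Convexity gives $F(x_n)\ge0$ for all $n$, and both partial derivatives are negative on the ball. Every step thus has nonnegative coordinates, and

$$\|x^*-x_1\|\ge\delta(1+\delta^{p+1})>1.002\,\delta,\qquad \delta=0.004568\ldots$$

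But the right side of (6) at $n=1$ is

$$\delta\,\frac{1-d}{1-d\,(3.02)^{p}}<1.001\,\delta .$$

**Example 3.** For its discretization of $x''+x^{3/2}=0$, $x(0)=x(1)=0$, the paper [1] reports $p=\frac12$, $k_0=9.15311\cdot10^{-5}$ and $h=3.67211\cdot10^{-3}$. It chooses $d=0.004$, $\gamma=1$ and $w=0.9$. Here $\gamma_0<0.67<\theta$, so $\kappa=1$. Given these data, the radius $9.1862\cdot10^{-5}$ found there is valid, and the Theorem gives the smaller radius $\rho<9.1757\cdot10^{-5}$.
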